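# Approachability with finite automata: the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan (2009) showed that, in a repeated game with vector payoffs and finite action sets $I$ and $J$, an automaton with $n$ states can approach a convex approachable set up to an error of $O(n^{-1/(2|I||J|)})$. We find the best worst-case exponent as a function of the dimension $d\ge2$ of the payoffs. As in their model, transitions may be random, and the opponent observes the actions but not the state. In every finite game, every convex approachable set can be approached up to $O(n^{-2/d+\gamma})$ for every $\gamma>0$, with a constant that depends on the game and on $\gamma$. Conversely, for every $d\ge2$ there is a finite game in which the non-negative orthant is approachable, but every automaton with $n$ states has error $\Omega(n^{-2/d})$. In that game, automata with a fixed initial state and deterministic transitions have error $\Omega(n^{-1/(d-1)})$.

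*JEL classification:* C72, C73

*Keywords:* Approachability; Vector payoffs; Automata; Bounded memory; No-regret; Lower bounds

## 1. Introduction

Blackwell (1956) characterized the convex sets to which a player can drive the average payoff in a repeated game with vector payoffs. His strategy needs unbounded memory. Lehrer and Solan (2009) proved that finite automata can come arbitrarily close to the same sets. Their Theorem 3 bounds the error of an automaton with $n$ states by $O(n^{-1/(2|I||J|)})$, where $I$ and $J$ are the action sets. They give no lower bound.

We determine how far this theorem can be improved. Among finite games with payoffs in $\mathbb R^d$, $d\ge2$, the optimal exponent is $2/d$. Every smaller exponent is attained in every such game and for every convex approachable set, and an explicit game rules out every larger one. In particular, up to a constant that depends on the game, the bound of Lehrer and Solan can be raised to its fourth power.

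The answer depends on a feature of their model that their construction does not use: the automaton may move at random, and its state is hidden. An opponent who knows the state knows the mixed action, and he can force the automaton to have order $\varepsilon^{-(d-1)}$ states to achieve error $\varepsilon$. An opponent who sees only the actions can force order $\varepsilon^{-d/2}$ states, and essentially no more.

Randomized finite memory has a long history in statistics; see Hellman and Cover (1970), Leighton and Rivest (1986), and, for adversarial samples, Managoli and Prabhakaran (2026). Our lower bound applies the argument of Hellman and Cover to many strategies of the opponent at once, comparing each with their mixture. Meron and Feder (2004) study finite-state prediction of binary sequences. Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023) study how the memory needed for low regret grows with the number of experts. The last of these also separates opponents who see the mixed action from those who do not. Those upper bounds count bits up to polylogarithmic factors, so they do not determine the exponent of the number of states in a fixed game. Schneider and Vodrahalli (2024) obtain tight bounds for a different restriction, recall of the most recent rewards only.

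The upper bound improves the rates that Lehrer and Solan derive for no-regret play and for learning correlated equilibrium. In the latter application, the exponent no longer depends on the number of players.

Section 2 presents the example behind the lower bound. Section 3 contains the model and the results, Section 4 the implications, and Section 5 the proofs.

## 2. An example

Let $d\ge 2$. In the game $G_d$, player 1 chooses $i\in I=\{1,\dots,d\}$ and player 2 chooses a vector of rewards $j\in J=\{0,1\}^d$. The payoff is
$$v_{ij}=\big(j(i)-j(a)\big)_{a\in I}.$$
The orthant $F=\mathbb R^d_+$ is approachable, since approaching it means having no regret (Hannan, 1957).

Suppose that a strategy of player 1 keeps the long-run average payoff within $\varepsilon$ of $F$. Let $x_t$ be the distribution of his action at stage $t$, given the past actions. Fix a mixed action $p$ and $\beta\in(0,\frac12]$. Let $\tau_p$ be the strategy of player 2 that draws the coordinates of $j_t$ independently, with
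$$\mathbf P\big(j_t(a)=1\mid\text{past}\big)=\tfrac12+\beta\,\mathrm{sgn}\big(p(a)-x_t(a)\big).$$
Then $\mathbf E[-\langle p,v_{i_tj_t}\rangle]=\beta\,\mathbf E\|p-x_t\|_1$. Since $-\langle p,z\rangle\le\mathrm{dist}(z,F)$ for every $z$, we obtain
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbf E\|p-x_t\|_1\le\frac\varepsilon\beta. \tag{1}$$

Take $\beta=\frac12$. If the strategy is an automaton with $n$ states, a fixed initial state and deterministic transitions, then $x_t$ takes at most $n$ values. By (1) these values form a $2\varepsilon$-net of the simplex, so $\varepsilon=\Omega(n^{-1/(d-1)})$.

With random transitions, $x_t$ is an average with respect to the opponent's belief about the state, and this argument fails. For $d=3$, the theorem of Lehrer and Solan guarantees an error of order $n^{-1/48}$, and deterministic transitions cannot improve on $n^{-1/2}$. We will show that the optimal error is $n^{-2/3+o(1)}$.

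## 3. The model and main results

### 3.1. Repeated games with vector payoffs

A game consists of finite action sets $I,J$ and payoffs $v_{ij}\in[-1,1]^d$. For $x\in\Delta(I)$ write $v(x,j)=\sum_i x(i)v_{ij}$. At stage $t$ the players simultaneously choose $i_t$ and $j_t$. A strategy $\tau$ of player 2 assigns a mixed action to each history of action pairs. Put $v_t=v_{i_tj_t}$ and $\bar v_T=\frac1T\sum_{t\le T}v_t$. Let $B(F,\delta)$ be the set of points at Euclidean distance at most $\delta$ from $F$.

**Definition 1.** A strategy of player 1 *approaches* $F$ if, for every $\eta>0$,
$$\lim_{T_0\to\infty}\ \sup_\tau\ \mathbf P\Big(\sup_{T\ge T_0}\mathrm{dist}(\bar v_T,F)\ge\eta\Big)=0.$$
The set $F$ is *approachable* if some strategy approaches it.

### 3.2. Automata

An *automaton* has a finite set of states, whose cardinality is its *size*, and an initial distribution on that set. Each state prescribes a mixed action. After each stage, the next state is drawn from a distribution that depends on the current state and on the pair of actions just played. Player 2 knows the automaton but does not observe its state. This is the model of Lehrer and Solan (2009).

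### 3.3. The main results

**Theorem 1.** *Fix a finite game with payoffs in $\mathbb R^d$, $d\ge2$, and fix $\gamma>0$. There is a constant $C$ such that, for every set $F$ that contains a convex approachable set and every $n$, some automaton of size at most $n$ approaches $B(F,Cn^{-2/d+\gamma})$.*

**Theorem 2.** *For every $d\ge2$ there is $c>0$ such that, for every $n$, no automaton of size $n$ approaches $B(\mathbb R^d_+,cn^{-2/d})$ in the game $G_d$.*

**Remark 1.** The payoffs lie in an affine space of dimension at most $|I||J|-1$. For $|I|,|J|\ge2$, Theorem 1 therefore gives an error of $O(n^{-2/(|I||J|)})$. We claim optimality in terms of $d$ only, and not in terms of $|I||J|$.

**Remark 2.** We do not know whether the factor $n^\gamma$ can be removed. Our automata use very small transition probabilities, and we give no bound on the time they take to converge.

## 4. Implications: No-regret and adaptive learning

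### 4.1. Regret-free strategies

In a decision problem with action set $I$, the regret vector has $|I|$ coordinates. Theorem 1 gives the following.

**Corollary 1.** *In every finite sequential decision problem with $|I|\ge2$ actions, and for every $\gamma>0$, there are automata of size $n$ whose long-run regret is almost surely $O(n^{-2/|I|+\gamma})$, even if nature reacts to past actions.*

By Theorem 2 the exponent cannot be improved in general when nature may react. That theorem makes no claim about sequences of states that are fixed in advance.

### 4.2. Adaptive learning

Hart and Mas-Colell (2000) showed that the empirical distribution of play converges to the set of correlated equilibria when each player approaches the orthant in his game of internal regrets. For a player with $a$ actions, this game has $a(a-1)$ coordinates that are not identically zero.

**Corollary 2.** *Consider a finite game in which every player has at most $a\ge2$ actions, and let $\gamma>0$. There are automata of size $n$, each depending only on its owner's payoffs, under which the empirical distribution of play converges almost surely to the set of correlated $O(n^{-2/(a(a-1))+\gamma})$-equilibria.*

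In both corollaries the constant depends on the game and on $\gamma$.

## 5. Proofs

We derive Theorem 1 from three lemmas. Fix the game and an integer $r\ge1$. Until Section 5.4, $w>0$ is a small parameter and $\theta=\lceil6\log(1/w)\rceil$. The constants in $O(\cdot)$, and the meaning of "small", depend only on the game and on $r$.

Replace $F$ by the closure of its convex approachable subset, intersected with the convex hull of the payoffs. Then $F$ is compact, convex and approachable. Let $h(\lambda)=\max_{f\in F}\langle\lambda,f\rangle$. We have
$$\min_{x\in\Delta(I)}\max_{j\in J}\langle\lambda,v(x,j)\rangle\le h(\lambda)\qquad\text{for all }\lambda. \tag{2}$$
Otherwise, by the minimax theorem, a stationary strategy of player 2 would keep the average payoff away from $F$.

As in Abernethy et al. (2011), we work in the space of directions $\lambda$.

**Definition 2.** A *$w$-cell* consists of a point $f\in F$, mixed actions $x^1,\dots,x^d$, and linearly independent vectors $\lambda_1,\dots,\lambda_d\in[-2,2]^d$ in the affine hull of one facet of $[-1,1]^d$, such that for all $l,i,j$,
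$$\|\lambda_l-\lambda_1\|\le w,\qquad \Big|\sqrt{x^l(i)}-\sqrt{x^1(i)}\Big|\le w,\qquad \langle\lambda_l,v(x^l,j)-f\rangle\le w^2. \tag{3}$$

**Lemma 1.** *There are a family $\mathcal C$ of $O(w^{-(d-1)})$ $w$-cells and vectors $(Z_c)_{c\in\mathcal C}$ in $\mathbb R^d$ such that, for every $c$, the cone*
$$\{u:\langle Z_c,u\rangle\le\langle Z_{c'},u\rangle\text{ for all }c'\in\mathcal C\}$$
*is contained in the cone generated by the vectors $\lambda_1,\dots,\lambda_d$ of $c$.*

**Definition 3.** Consider an automaton that draws at stage $t$, jointly with its next state, non-negative *credits* $a_{1,t},\dots,a_{d,t}$ and a non-negative *debit* $b_t$. The joint distribution depends only on the current state and the pair of actions, and the numbers need not be stored. The automaton *keeps $\delta$-accounts* for a cell if there is $C_0<\infty$ such that, for every initial state and all $\tau,T,l$,
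$$\Big|\mathbf E\sum_{t\le T}\big(a_{l,t}-b_t-\delta+\langle\lambda_l,v_t-f\rangle\big)\Big|\le C_0, \tag{4}$$
$$\mathbf E\sum_{t\le T}(a_{l,t}-2b_t)\ge-C_0. \tag{5}$$
The constant $C_0$ may depend on the cell and on $w$.

**Lemma 2.** *There is $\delta$ of order $\theta w^2$ such that every $w$-cell has an automaton of size $O(w^{-1-|I|/r}\theta^{r+|I|})$ that keeps $\delta$-accounts for it, with credits and debits that are $O(1)$.*

**Lemma 3.** *Let $\mathcal C$ be as in Lemma 1, and let $0<\delta<\frac12$. Suppose that each cell of $\mathcal C$ has an automaton of size at most $n_0$ that keeps $\delta$-accounts for it, with credits and debits that are $O(1)$. Then an automaton of size $O(|\mathcal C|n_0\log(1/\delta))$ approaches $B(F,O(\delta))$.*

Together the lemmas give size $O(w^{-d-2|I|/r})$ and error $O(w^2\log(1/w))$. Taking $r$ large proves Theorem 1 for large $n$. Increasing $C$ covers the remaining values of $n$.

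### 5.1. Proof of Lemma 1

Put $m=d-1$. The count $w^{-m}$ is the one that appears in the approximation of convex bodies by polytopes (Dudley, 1974). Here we must also control the optimal mixed action, which can be discontinuous in $\lambda$. We use two known results. Call a map *smooth* if it is $C^2$ and its derivatives of order at most two are bounded.

**Fact A** (the Yomdin–Gromov lemma, in the cellular form of Binyamini and Novikov, 2021). *Let $\psi:(0,1)^m\to\mathbb R^{m'}$ be bounded and semi-algebraic. Then $(0,1)^m$ is the union of the images of finitely many semi-algebraic maps $\phi$ with the following properties. The domain of $\phi$ is a product of $m$ factors, each equal to $(0,1)$ or $\{0\}$. The coordinate $\phi_k$ depends only on $s_1,\dots,s_k$ and is strictly increasing in $s_k$. Both $\phi$ and $\psi\circ\phi$ are smooth.*

**Fact B** (Bárány and Larman, 1998, extending Andrews, 1963). *A full-dimensional polytope in $\mathbb R^{m+1}$ with integer vertices and volume $V$ has at most $C_mV^{m/(m+2)}$ flags.* A flag is a maximal chain of non-empty faces.

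**Step 1** *(Nested splittings).* To *split* a polytope is to divide it according to which of finitely many distinct affine functions is smallest. We retain only the full-dimensional pieces and their functions. A *nested splitting* is the result of finitely many successive splittings of pieces.

The barycentric subdivision of a polytope, which has one simplex per flag, is a nested splitting. Indeed, the pyramids over the facets, with apex at the barycenter, are the domains of linearity of the gauge function centered there. A splitting of a base extends to its pyramid by giving all the affine functions the value $0$ at the apex. Now use induction on the dimension.

Let $S$ be the boundary of $[-1,1]^d$, and let $(P_c)$ be the pieces of nested splittings of its facets. We claim that for every $\eta>0$ there are vectors $Z_c$ with this property: each $u\in S$ at which $\langle Z_c,u\rangle$ is minimal over $c$ lies within $\eta$ of $P_c$.

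For the facets themselves, take the inner unit normals. Suppose next that a piece $P_c$ is split by affine functions. Its affine hull misses the origin, so these functions can be written as $\langle Y_k,\cdot\rangle$. Take vectors for the old pieces with tolerance $\eta'$, and replace $Z_c$ by the vectors $Z_c+\zeta Y_k$, where $\zeta>0$.

Wherever a vector of the new family is minimal, the corresponding old vector is minimal up to an error that tends to $0$ with $\zeta$. By compactness, for small $\zeta$ such a point is within $2\eta'$ of the old piece. Moreover, wherever $Z_c+\zeta Y_k$ is minimal, $Y_k$ is minimal among the $Y$'s. For small $\eta'$, compactness again gives the claim for the new pieces.

**Step 2** *(Stacks of charts).* Define a *stack* recursively. In dimension $0$ it consists of one trivial chart. A stack in dimension $m$ is obtained from a stack in dimension $m-1$ by replacing each chart $\chi$ with finitely many charts
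$$(s',t)\mapsto\big(\chi(s'),g_k(s',t)\big),\qquad k=1,\dots,k_\chi .$$
The functions $g_k$ are continuous on $[0,1]^m$, are strictly increasing in $t$ when $s'$ is in the open cube, and satisfy
$$g_1(\cdot,0)=0,\qquad g_k(\cdot,1)=g_{k+1}(\cdot,0),\qquad g_{k_\chi}(\cdot,1)=1.$$
Each chart maps the open cube onto an open subset of the open cube.

We claim that for every bounded semi-algebraic $\psi$ there is a stack such that $\phi$ and $\psi\circ\phi$ are smooth on the open cube, for each of its charts $\phi$. This is a form of cylindrical parametrization (see Novikov and Zak, 2023). We derive it by induction on $m$.

Take the maps $\phi^a$ of Fact A. Those whose domain has a factor $\{0\}$ cover a set of dimension less than $m$. This set has finite vertical fibers above all $u\in(0,1)^{m-1}$ outside a semi-algebraic set with empty interior. Above such a $u$, the other images cover $(0,1)$ by open intervals, except for finitely many points.

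The endpoints of these intervals cut $(0,1)$ into boundedly many open intervals. The $k$-th one has the form
$$\{\phi_m^{a_k}(s^k,t):\alpha_k<t<\beta_k\}.$$
Here $a_k$ is the first index whose image contains that interval, and $s^k$ is the unique point that the first $m-1$ coordinates of $\phi^{a_k}$ send to $u$. The number of intervals and the data $(a_k,s^k,\alpha_k,\beta_k)$, set to zero where undefined, form a bounded semi-algebraic map of $u$.

Take a stack for this map. Along each of its charts $\chi$, the integer data are continuous and hence constant. The number of intervals is not zero, because the image of $\chi$ is open. Put
$$g_k(s',t)=\phi^{a_k}_m\big(s^k,(1-t)\alpha_k+t\beta_k\big),$$
with the data evaluated at $\chi(s')$. The resulting chart is the composition of $\phi^{a_k}$ with a smooth map. It has the required smoothness, and it extends continuously to the closed cube. This proves the claim.

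Now identify a facet of $[-1,1]^d$ affinely with $[0,1]^m$. Let $x(\lambda)$ be the minimizer of least Euclidean norm in (2). It is semi-algebraic by the Tarski–Seidenberg theorem. Fix a stack for $\psi(\lambda)=(\sqrt{x(\lambda)(i)})_{i\in I}$. This stack depends neither on $F$ nor on $w$.

**Step 3** *(Straightening the charts).* Let $\omega$ be the reciprocal of a large integer. Take the Kuhn triangulation of $[0,1]^m$ with mesh $\omega$, which divides each small cube according to the order of the coordinates. For a chart $\phi$, let $\tilde\phi$ be its piecewise affine interpolation. Smoothness gives $\|\tilde\phi-\phi\|=O(\omega^2)$.

The full-dimensional simplices $\tilde\phi(\sigma)$, over all charts $\phi$ and Kuhn simplices $\sigma$, form a nested splitting of the facet. To see this, let $\sigma'$ be a Kuhn simplex in dimension $m-1$. The Kuhn simplices above $\sigma'$ lie between consecutive members of an increasing sequence of affine functions. Each member is obtained from the preceding one by raising its value at a single vertex.

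Suppose that $\tilde\chi(\sigma')$ is full-dimensional. The interpolated charts above $\chi$ turn these graphs into graphs of a non-decreasing sequence of affine functions on $\tilde\chi(\sigma')$, running from $0$ to $1$. The images of the simplices therefore arise from the prism $\tilde\chi(\sigma')\times[0,1]$ by successive hyperplane cuts. If $\tilde\chi(\sigma')$ is degenerate, so are all the images above it. The assertion follows by induction on $m$.

**Step 4** *(Making $h$ almost affine).* Fix a chart $\phi$ and put $H(s)=h(\phi(s))+A\|s\|^2$. The functions $\langle\phi(s),f\rangle$, $f\in F$, have uniformly bounded first and second derivatives. We can thus choose $A$ and an integer $R$, independent of $F$, such that $H(s)-\frac12\|s\|^2$ is convex and $H$ is $R$-Lipschitz on the cube.

For $p\in\omega\mathbb Z^m\cap[-R,R]^m$, let $c(p)$ be the least multiple of $\omega^2$ such that $\langle p,s\rangle-c(p)\le H(s)$ on the cube. If $p_0$ is a subgradient of $H$ at an interior point $s$, strong convexity gives
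$$c(p)\le\langle p,s\rangle-H(s)+\tfrac12\|p-p_0\|^2+\omega^2.$$
Hence $\max_p(\langle p,s\rangle-c(p))=H(s)+O(\omega^2)$ on the cube.

Let $P_p\subseteq\mathbb R^m$ be the polyhedron on which $p$ attains this maximum. We consider only the full-dimensional ones. On $P_p\cap[0,1]^m$, the strongly convex function $H$ is within $O(\omega^2)$ of an affine function. This set therefore has diameter $O(\omega)$ and meets $O(1)$ Kuhn simplices.

We count the flags of all the full-dimensional polytopes $P_p\cap\sigma$. Choose an integer $\bar c=O(1)$ larger than every $c(p)$, and let $\Pi$ be the convex hull of the points $(p,c(p))$ and $(p,\bar c)$. Dividing the first $m$ coordinates by $\omega$ and the last by $\omega^2$ gives an integer polytope of volume $O(\omega^{-m-2})$. By Fact B, $\Pi$ has $O(\omega^{-m})$ flags.

Associate with a face of $P_p$ the face of $\Pi$ that maximizes $(p',c')\mapsto\langle p',s\rangle-c'$, where $s$ is in the relative interior of the given face. This map is injective and order-reversing, and its values contain the vertex $(p,c(p))$. Every face of $P_p\cap\sigma$ is the intersection of the smallest faces of $P_p$ and of $\sigma$ that contain it. Thus each flag of $P_p\cap\sigma$ is determined, up to $O(1)$ choices, by a flag of $\Pi$ that begins at $(p,c(p))$. The total over all $p$ and $\sigma$ is $O(\omega^{-m})$.

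For every $\sigma$ with full-dimensional image, split $\sigma$ into the polytopes $P_p\cap\sigma$, subdivide these barycentrically, and apply $\tilde\phi$. We obtain nested splittings of the facets into $O(\omega^{-m})$ simplices.

**Step 5** *(The cells).* Consider one of these simplices, with vertices $\lambda_l=\tilde\phi(s_l)$. Let $x^l$ be the value at $s_l$ of the continuous extension of $x\circ\phi$. By smoothness, the first two quantities in (3) are $O(\omega)$. By (2) and Step 3,
$$\langle\lambda_l,v(x^l,j)\rangle\le h(\lambda_l)+O(\omega^2).$$

By Step 4, and since $A\|s\|^2$ is affine up to $O(\omega^2)$ on a Kuhn simplex, there is an affine function $\ell$ with $h\le\ell\le h+O(\omega^2)$ on our simplex. Let $f\in F$ attain $h$ at the barycenter. The affine function $\ell-\langle\cdot,f\rangle$ is non-negative on the simplex and $O(\omega^2)$ at the barycenter, so it is $O(\omega^2)$ at every vertex. Therefore $\langle\lambda_l,v(x^l,j)-f\rangle\le O(\omega^2)$.

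Take $\omega$ of order $w$, small enough that (3) holds strictly. Dilate each simplex slightly about its barycenter, preserving (3). The cone over the dilated simplex contains a neighborhood of the original simplex. Step 1 now supplies the vectors $Z_c$. ∎

### 5.2. Proof of Lemma 2

The automaton has two tasks. It must adjust its mixed action to recent play, and it must produce unbiased estimates of the payoffs. Using a separate counter for each task would cost about $w^{-2}$ states. We perform both with one cascade of $r$ coarse counters. The adjustment is a projected gradient step (Zinkevich, 2003), and the counters are rounded at random on a geometric grid, in the spirit of Morris (1978).

**Step 1** *(Notation).* The constants $W_1\ge\dots\ge W_r\ge1$, and then $\Lambda\ge1$, are chosen below. Put
$$K=\big\lfloor(\Lambda\theta w)^{-1/r}\big\rfloor,\qquad M=K^r,\qquad q=K^{-2}.$$
Thus $M\le1/(\Lambda\theta w)$ and $w/M=O(\theta w^2)$.

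Let $x=x^1$, and let $i_*$ be an action of maximal probability under $x$. Let $I'$ be the set of actions $i\ne i_*$ with $\sqrt{x(i)}\ge\Lambda\theta w$, and put $N=|I'|$. For $i\in I'$ define
$$w_i=w\sqrt{x(i)},\qquad \xi^l_i=x^l(i)-x(i),\qquad y_i(j)=\langle\lambda_1,v_{i_*j}-v_{ij}\rangle .$$
By (3), $|\xi_i^l|\le3w_i$ for $i\in I'$, and $|x^l(i)-x(i)|=O(\theta w^2)$ for the other actions $i\ne i_*$.

Write $e_i$ for the unit vectors. The automaton will play
$$p_t=x+\sum_{i\in I'}\xi_{t,i}(e_i-e_{i_*}),\qquad|\xi_{t,i}|\le W_1w_i.$$
This is a mixed action when $\Lambda$ is large and $w$ is small. Since $\lambda_l-\lambda_1$ and $p_t-x^l$ are both $O(w)$, (3) yields
$$\langle\lambda_l,v(p_t,j)-f\rangle+\langle\xi_t-\xi^l,y(j)\rangle\le O(\theta w^2).$$
If $\delta$ is a large enough multiple of $\theta w^2$, it follows that
$$u_{l,t}:=\delta-\langle\lambda_l,v(p_t,j_t)-f\rangle-\langle\xi_t-\xi^l,y(j_t)\rangle\ge\delta/2. \tag{6}$$

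If $N=0$, we play $x$ and take $a_{l,t}=u_{l,t}$ and $b_t=0$. Assume from now on that $N\ge1$. For $z\in\mathbb R^{I'}$ write
$$|z|_w=\sum_iw_i|z_i|,\qquad Q(z)=\frac1{2M}\sum_iw_iz_i^2.$$

**Step 2** *(The cascade).* Let $\Gamma$ consist of $\pm M$ and of the numbers $\pm((1+1/K)^s-1)$, $s=0,1,\dots$, that lie in $[-M,M]$. Then $|\Gamma|=O(K\theta)$. To *round* $z\in[-M,M]$ is to replace it at random by one of its two neighbors in $\Gamma$, preserving the mean. The neighbors are at most $(1+|z|)/K$ apart, so the variance is at most $q(1+z^2)/2$.

We first describe a process of which the automaton will store only a part. Each level $\nu=1,\dots,r$ has a register $R^\nu\in\Gamma^{I'}$ and a pointer $\iota_\nu\in I'$. Play is divided into *epochs*. An epoch starts with zero registers, independent uniform pointers, and an independent uniform *leader* $k\in\{1,\dots,r\}$. At each stage the automaton plays $p_t$ with
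$$\xi_{t,i}=W_k\,w_i\,R^k_i/M.$$

After the stage, level 1 receives the input $X^1=y(j_t)$. A level $\nu$ that receives an input $X^\nu$ does the following.

1. It forms $z^\nu=R^\nu+X^\nu$ and truncates each coordinate to $[-M,M]$, obtaining $\bar z^\nu$. Its *overflow* is $o^\nu=z^\nu-\bar z^\nu$. Its *reported overflow* is $\hat o^\nu=No^\nu_{\iota_\nu}e_{\iota_\nu}$.
2. It rounds the coordinates of $\bar z^\nu$ independently and stores the result in $R^\nu$. Let $\bar Q^\nu$ be the expectation of the new value of $Q(R^\nu)$, given $\bar z^\nu$.
3. With probability $q$, independently of everything else, it is *emptied*. It then sends $X^{\nu+1}=NR^\nu_{\iota_\nu}e_{\iota_\nu}$ to level $\nu+1$, resets $R^\nu$ to zero, and draws a new pointer.

When level $\nu$ receives no input, set $X^\nu,z^\nu,o^\nu,\hat o^\nu$ and $\bar Q^\nu$ to zero. Level $r+1$ only receives inputs, and the epoch ends when it receives one. The length of an epoch is therefore geometric, with mean $M^2$.

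The automaton stores the leader $k$, the pointers, the whole register $R^k$, and the single coordinate $R^\nu_{\iota_\nu}$ of every other register. A pointer changes only when its register is reset, so the stored variables can be updated without the others. The size is
$$O(|\Gamma|^{r+N})=O(w^{-1-|I|/r}\theta^{r+|I|}).$$

**Step 3** *(Credits and debits).* Define
$$Y_t=X_t^{r+1}+\sum_{\nu\le r}\hat o_t^\nu,$$
$$g_t=W_k\big[Q(z^k_t)-Q(X^k_t)-(1-q)\bar Q^k_t\big]+\sum_{\nu<k}\langle\xi_t,\hat o^\nu_t\rangle,$$
$$b_t=W_k\Big[Q(X_t^k)+\frac{Nw}M+\sum_{\nu<k}|\hat o_t^\nu|_w\Big]+3|Y_t|_w,$$
$$a_{l,t}=b_t+u_{l,t}+g_t-\langle\xi^l,Y_t\rangle .$$
These quantities are available to the automaton during its transition. Since $wM\le1$, the credits and debits are $O(1)$.

At a level that receives an input, truncation gives $Q(z)\ge Q(\bar z)+|o|_w$. The variance bound for rounding, together with $Q(\bar z)\le\bar Q$, gives $Q(\bar z)\ge(1-\frac q2)\bar Q-Nw/M$. Define the *income* of level $\nu$ by
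$$G_t^\nu=|o_t^\nu|_w+\tfrac q2\bar Q_t^\nu .$$
It is non-negative and $O(1)$. The last two inequalities and (6) imply
$$a_{l,t}\ge\delta/2+W_kG_t^k\ge0. \tag{7}$$

In Steps 4–6, sums over $t$ run over one epoch unless stated otherwise, and the strategy of player 2 is arbitrary. We write $\mathbf P_k$ and $\mathbf E_k$ for probability and expectation given that the leader is $k$.

**Step 4** *(The accounts are unbiased).* A pointer affects neither the play nor any register until its level is emptied. It is therefore uniform given the actions, the registers, and the pointers already discarded. All conditioning in this step is on such information.

It follows that $\hat o^\nu$ is an unbiased estimate of $o^\nu$, and that $X^{\nu+1}$ is an unbiased estimate of the register being emptied. Rounding is also unbiased.

Consider a period that starts with the epoch, or just after an input to level $k'\le r+1$, and ends with the next input to that level. The registers below $k'$ are zero at both ends. The period has finite expected length and all increments are bounded. Applying optional stopping at each lower level, and summing over the period, gives
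$$\mathbf E_k\sum_ty(j_t)=\mathbf E_k\sum_t\Big(X_t^{k'}+\sum_{\nu<k'}\hat o_t^\nu\Big), \tag{8}$$
conditionally on the past at the start of the period.

For $k'=r+1$ this says that $\mathbf E_k\sum Y_t=\mathbf E_k\sum y(j_t)$. Next, when level $k$ receives an input,
$$W_k\big[Q(z^k)-Q(X^k)\big]=\langle\xi_t,X^k\rangle+W_kQ(R^k),$$
where $R^k$ is the register before the update. The expected value of $Q(R^k)$ after the update and the possible emptying is $(1-q)\bar Q^k$. The register starts and ends the epoch at zero, so the terms $Q(R^k)-(1-q)\bar Q^k$ have expected sum zero.

The vector $\xi_t$ is constant between inputs to level $k$. Hence (8) with $k'=k$ gives $\mathbf E_k\sum g_t=\mathbf E_k\sum\langle\xi_t,y(j_t)\rangle$. Finally, $v_t$ and $v(p_t,j_t)$ have the same conditional expectation. By the definition of $u_{l,t}$,
$$\mathbf E\sum_t(a_{l,t}-b_t)=\mathbf E\sum_t\big(\delta-\langle\lambda_l,v_t-f\rangle\big). \tag{9}$$

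**Step 5** *(The leader remains almost secret).* Put $\mu_{k\nu}=\mathbf E_k\sum_tG_t^\nu$. We show that
$$\mu_{k\nu}\le e\,\mu_{\nu\nu}+O(wM). \tag{10}$$

The laws $\mathbf P_k$ and $\mathbf P_\nu$ of the full process, with all its registers, differ only in the mixed actions of player 1. Given the registers, call these mixed actions $p$ and $p'$, and write $p(i)=(1+\epsilon_i)p'(i)$ on their common support.

We have $p'(i)\ge x(i)/2$. Also $|\epsilon_i|\le C'w/\sqrt{x(i)}$ on $I'\cup\{i_*\}$, where $C'$ does not depend on $\Lambda$, and $\epsilon_i=0$ elsewhere. For large $\Lambda$ and small $w$, it follows that $(\theta+1)|\epsilon_i|\le1$. Since $\sum_ip'(i)\epsilon_i=0$,
$$\sum_ip(i)\Big(\frac{p(i)}{p'(i)}\Big)^\theta\le1+(\theta+1)^2\sum_ip'(i)\epsilon_i^2\le1+\frac1{2M^2}.$$

Let $\mathcal L$ be the likelihood ratio of $\mathbf P_k$ to $\mathbf P_\nu$ over the epoch. The epoch ends independently at each stage with probability $M^{-2}$, so
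$$\mathbf E_k\mathcal L^\theta\le\sum_{T\ge1}M^{-2}(1-M^{-2})^{T-1}\big(1+\tfrac12M^{-2}\big)^T\le3.$$
Thus $\mathbf P_k(\mathcal L>e)\le3w^6$. The event $\mathcal L\le e$ contributes at most $e\mu_{\nu\nu}$ to $\mu_{k\nu}$. By the Cauchy–Schwarz inequality, its complement contributes $O(M^2w^3)$. This proves (10).

**Step 6** *(Credits cover twice the debits).* By the uniformity of the pointers,
$$\mathbf E_k\sum_t|\hat o_t^\nu|_w\le\mu_{k\nu},\qquad\mathbf E_k\sum_tQ(X_t^{\nu+1})=Nq\,\mathbf E_k\sum_t\bar Q_t^\nu\le2N\mu_{k\nu}.$$
Also $Q(X^1_t)=O(w/M)$ and $\sum_t|X_t^{r+1}|_w\le NwM$. Hence, for a constant $C_1\ge1$ that depends only on the game,
$$\mathbf E_k\sum_tb_t\le C_1W_k\Big(wM+\sum_{\nu<k}\mu_{k\nu}\Big)+C_1\sum_{\nu\le r}\mu_{k\nu}.$$

Define $W_\nu=6C_1(r+\sum_{k>\nu}W_k)$, successively for $\nu=r,\dots,1$. Summing over the leader and using (7) and (10),
$$r\,\mathbf E\sum_t(a_{l,t}-2b_t)\ge\frac{r\delta M^2}2-O(wM)+\sum_\nu\mu_{\nu\nu}\Big[W_\nu-2eC_1\Big(r+\sum_{k>\nu}W_k\Big)\Big].$$
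The brackets are positive, and $w/M=O(\theta w^2)$. If $\delta$ is a large enough multiple of $\theta w^2$, we conclude that
$$\mathbf E\sum_t(a_{l,t}-2b_t)\ge0. \tag{11}$$

Now start from any state. Apply (9) and (11), conditionally on the past, to each new epoch that begins by stage $T$. The initial partial epoch and the part of the last epoch after $T$ each have expected length at most $M^2$. This gives (4) and (5) with $C_0=O(M^2)$. ∎

### 5.3. Proof of Lemma 3

**Step 1** *(A small counter of debt).* Fix a cell and an index $l$, and write $a_t=a_{l,t}$. Alongside the automaton of the cell, run a counter $D_t\in\{0,\dots,\bar D\}$ that starts at $0$, where $\bar D=\lceil\log_2(1/\delta)\rceil$. It moves up with probability $\eta b_t$ and down with probability $\eta a_t$, except that moves out of its range are blocked. It has no effect on the play.

Put $a_t^*=a_t\mathbf 1_{\{D_t=0\}}$ and $b_t^*=b_t\mathbf 1_{\{D_t=\bar D\}}$. The drift of $D_t$ is $\eta(b_t-b_t^*-a_t+a_t^*)$, so
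$$\Big|\mathbf E\sum_{t\le T}(a_t^*-b_t^*)-\mathbf E\sum_{t\le T}(a_t-b_t)\Big|\le\bar D/\eta. \tag{12}$$
The drift of $2^{D_t}$ is $\eta\big[2^{D_t-1}(2b_t-a_t)-2^{\bar D}b_t^*+a_t^*/2\big]$. Since $2^{D_t}$ starts at its minimum,
$$2^{\bar D}\,\mathbf E\sum_{t\le T}b_t^*\le O(T)+\mathbf E\sum_{t\le T}2^{D_t-1}(2b_t-a_t).$$

Take $C_0\ge1$ common to all cells, and divide time into blocks of length $T_0=\lceil C_0/\delta\rceil$. The counter changes within a block with probability $O(\eta T_0)$. Replace it by its value at the start of the block, and apply (5) conditionally on the past. Each block then contributes at most $2^{\bar D}(C_0+O(\eta T_0^2))$ to the last expectation. For sufficiently small $\eta\le\delta/T_0$ we obtain
$$\mathbf E\sum_{t\le T}b_t^*\le O(\delta)T+C_2, \tag{13}$$
where $C_2$ is independent of $T$ and $\tau$.

**Step 2** *(Moving between cells).* For a cell $c$, let $\lambda_1^*,\dots,\lambda_d^*$ be the basis dual to $\lambda_1,\dots,\lambda_d$, and put $\mathbf n=\sum_l\lambda_l^*$. Since $\langle\lambda_l,\mathbf n\rangle=1$ for every $l$, the vector $\mathbf n$ is the outer unit normal of the facet of $c$.

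Each $\lambda_l^*$ is non-negative on the cone in Lemma 1. By Farkas' lemma it is a non-negative combination of the vectors $Z_{c'}-Z_c$. The same is then true of $\mathbf n-\lambda_l^*$.

The combined automaton plays in *phases*. During a phase it holds a cell $c$ and a uniformly drawn index $l$, and it runs the automaton of $c$ with the counter for $l$. At stage $t$ put
$$V_t=d\big[a_t^*\lambda_l^*+b_t^*(\mathbf n-\lambda_l^*)\big].$$
This is a non-negative combination of the vectors $Z_{c'}-Z_c$, with bounded coefficients. Fix $\kappa>0$ so small that $\kappa$ times their sum never exceeds $1$.

After each stage the phase ends with probability $\rho$, independently of everything else. If it ends at stage $t$, the next cell is $c'$ with probability $\kappa$ times the coefficient of $Z_{c'}-Z_c$ in $V_t$. With the remaining probability it is $c$ again. The expected change in $Z$ is thus $\kappa V_t$. A new index is drawn, and the cell's automaton and the counter are restarted. The combined automaton has at most $|\mathcal C|n_0d(\bar D+1)$ states.

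**Step 3** *(The average payoff).* Condition on the past before the index of a phase is drawn, and let sums run over that phase. The index is independent of the play during the phase. The phase is that play stopped at an independent geometric time, so (4), (12) and (13) may be averaged over its length.

For every $z$ we have $\sum_l(\delta-\langle\lambda_l,z\rangle)\lambda_l^*=\delta\mathbf n-z$. Averaging over $l$ therefore gives
$$\Big\|\mathbf E\sum_tV_t+\mathbf E\sum_t(v_t-f)\Big\|\le O(\delta)/\rho+C_3,$$
where $C_3$ is independent of $\rho$ and $\tau$. Choose $\rho$ so that $\rho C_3\le\delta$.

The expectation of $V_t$ at the last stage of the phase is $\rho\,\mathbf E\sum_tV_t$. Hence the vector
$$U=\sum_t(v_t-f)+\frac{Z_{\rm new}-Z_{\rm old}}{\kappa\rho}$$
has conditional expectation of norm $O(\delta)/\rho$. Its second moment is bounded uniformly in $\tau$.

Center the vectors $U$ of the successive phases by their conditional expectations. By Kolmogorov's maximal inequality, applied on dyadic ranges, their averages tend to zero in the uniform sense of Definition 1. The terms involving $Z$ telescope to a bounded sum. The phase lengths are independent and geometric whatever $\tau$ is, so almost surely the first $k$ phases last $(1+o(1))k/\rho$ stages and the $k$-th lasts $o(k)$ stages.

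Thus $\bar v_T$ is asymptotically within $O(\delta)$ of the time average of the points $f$, uniformly in $\tau$. That average lies in the convex set $F$. ∎

### 5.4. Proof of Theorem 2

Suppose that an automaton of size $n$ approaches $B(\mathbb R_+^d,\varepsilon)$ in $G_d$. Constants now depend only on $d$. It suffices to prove that $n=\Omega(\varepsilon^{-d/2})$ when $\varepsilon>0$ is small.

**Step 1** *(Irreducibility).* Let $P$ be the transition matrix of the states when player 2 plays uniformly at random. Some finite sequence of his actions leads with positive probability to a state $s_0$ in a closed communicating class of $P$. No action of player 2 can make the automaton leave this class.

Player 2 can play that sequence and then start any strategy. Hence the automaton started at $s_0$ also satisfies $\limsup_T\mathrm{dist}(\bar v_T,\mathbb R_+^d)\le\varepsilon$ almost surely, against every strategy. This is all we use, so we may assume that $P$ is irreducible.

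Put $\beta=\sqrt\varepsilon$ and consider the strategies $\tau_p$ of Section 2. Let $S_t$ be the state at stage $t$. For each $p$, pass to a subsequence along which the time average of the distribution of $(S_t,S_{t+1})$ under $\tau_p$ converges. Denote the limit by $\Phi_p$. Its two marginals coincide, and we denote them by $\pi_p$.

**Step 2** *(The state carries information about $p$).* Let $L=\lceil1/\varepsilon\rceil$, and let $\hat x_t$ be the empirical distribution of $i_t,\dots,i_{t+L-1}$. Martingale differences are orthogonal, so
$$\mathbf E\|\hat x_t-p\|_1\le\sqrt{d/L}+\frac1L\sum_{t'=t}^{t+L-1}\mathbf E\|x_{t'}-p\|_1 .$$
By (1), the long-run average of the right-hand side is at most $2\sqrt d\,\beta$. The event
$$E_{p,t}=\{\|\hat x_t-p\|_1\le4\sqrt d\,\beta\}$$
therefore has long-run average probability at least $\frac12$ under $\tau_p$.

Let $g_p(s)$ be the probability of $E_{p,1}$ when the automaton starts at $s$ and player 2 plays uniformly. Condition on the past and on $S_t$. Over the next $L$ stages, the likelihood ratio of $\tau_p$ to uniform play has second moment at most $(1+4\beta^2)^{dL}\le e^{8d}$ under uniform play. By the Cauchy–Schwarz inequality,
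$$\mathbf P(E_{p,t}\mid\text{past},S_t)^2\le e^{8d}g_p(S_t).$$
Averaging and using Jensen's inequality gives
$$\sum_s\pi_p(s)g_p(s)\ge c_0:=e^{-8d}/4. \tag{14}$$

Choose a set $\mathcal P$ of $\Omega(\beta^{-(d-1)})$ mixed actions with pairwise $\ell_1$-distances greater than $8\sqrt d\,\beta$. The corresponding events are disjoint, so $\sum_{p\in\mathcal P}g_p(s)\le1$ for every $s$.

Put $\pi=\sum_{p\in\mathcal P}\pi_p$, a measure of total mass $|\mathcal P|$. For at least half of the points $p\in\mathcal P$,
$$\sum_s\pi(s)g_p(s)\le2. \tag{15}$$

**Step 3** *(Posterior probabilities have no large gaps).* This step adapts the argument of Hellman and Cover (1970). Given the past, $S_t$ and $i_t$, the distribution of $j_t$ is within a factor $e^{4d\beta}$ of the uniform distribution. Therefore
$$e^{-4d\beta}\pi_p(s)P(s,s')\le\Phi_p(s,s')\le e^{4d\beta}\pi_p(s)P(s,s').$$
The marginals of $\Phi_p$ coincide, so $\Phi_p(A\times A^c)=\Phi_p(A^c\times A)$ for every set $A$ of states. The two sums
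$$\sum_{s\in A}\pi_p(s)P(s,A^c)\qquad\text{and}\qquad\sum_{s\notin A}\pi_p(s)P(s,A)$$
are thus within a factor $e^{8d\beta}$ of each other. The same holds for $\pi$. By irreducibility, $\pi$ is positive everywhere.

Let $\varrho_p(s)=\pi_p(s)/\pi(s)$. Suppose that $a>b$ are consecutive values of $\varrho_p$, and take $A=\{\varrho_p\ge a\}$. Then
$$a\sum_{s\in A}\pi(s)P(s,A^c)\le e^{8d\beta}\,b\sum_{s\notin A}\pi(s)P(s,A)\le e^{16d\beta}\,b\sum_{s\in A}\pi(s)P(s,A^c).$$
The sum on the left is positive by irreducibility. Hence
$$a\le e^{16d\beta}\,b. \tag{16}$$

**Step 4** *(Counting the states).* Let $p$ satisfy (15). By (14), $\max_s\varrho_p(s)\ge c_0/2$. On the other hand, $\min_s\varrho_p(s)\le1/|\mathcal P|<c_0/4$ when $\varepsilon$ is small. By (16), $\varrho_p$ takes at least $(\log2)/(16d\beta)$ distinct values that are at least $c_0/4$.

Since $\sum_{p\in\mathcal P}\varrho_p(s)=1$ for every state $s$,
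$$n\ge\sum_{p\in\mathcal P}\sum_s\varrho_p(s)\ge\frac{|\mathcal P|}2\cdot\frac{\log2}{16d\beta}\cdot\frac{c_0}4=\Omega(\beta^{-d})=\Omega(\varepsilon^{-d/2}).\qquad\blacksquare$$
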